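# The Capacity of Private Information Retrieval from a Data Center and Small Decentralized Coded Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user privately retrieves one of $K$ files from a data center that holds all of them and from $N$ databases, each with storage equal to a fraction $\mu$ of the library. The databases fill their caches independently, according to a common distribution. Wei, Arasli, Banawan and Ulukus found the optimal download cost for uncoded caches. We allow arbitrary caching functions, including nonlinear ones that mix the files, with public placement and single-round retrieval. Put $t=N\mu$. We prove that the optimal normalized download cost is
$$K-(K-1)t+\frac{\max\{2t-1,0\}}{2K-2}$$
whenever $t\le\frac12$, or $K\ge3$ and $t\le\frac{K+1}{2K}$. Centralized placement does no better. For $K\ge3$, the same expression is within $\frac1{2K-2}$ of the optimum for all $t\le1-\frac1K$. One placement is optimal for all $N\le\frac1{2\mu}$. However, for $K\ge 3$, no decentralized placement is optimal both at such an $N$ and at one with $\frac12<N\mu\le\frac{K+1}{2K}$. Thus, unlike in the uncoded case, not knowing $N$ in advance has a cost.

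## 1 Introduction

In private information retrieval (PIR) [1], a user obtains one of $K$ files from several non-colluding databases, none of which may learn which file it is. When $N$ databases each hold every file, Sun and Jafar [2] showed that the least download per desired bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$.

When storage is limited, the contents of the databases become part of the design. The optimal cost is known for uncoded storage [3], [4] and for separately MDS-coded files [5]. Mixing these two formats helps [6], as do coding across files [7], [8] and nonlinear coding [9]. For unrestricted storage, Tian [10] settled the point of zero redundancy, and [10], [11] give bounds and approximations elsewhere.

The work closest to ours is that of Wei, Arasli, Banawan and Ulukus [12]. In their model a data center stores the whole library, and each database independently caches a fraction $\mu$ of its bits. The user contacts the data center and $N$ databases. They show that the uniform random placement of [13] is optimal for every $N$ at once, with normalized download cost
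$$\sum_{n=1}^{N+1}\binom N{n-1}\mu^{n-1}(1-\mu)^{N+1-n}\Big(1+\frac1n+\dots+\frac1{n^{K-1}}\Big).\tag{1}$$
Two other results bear directly on this model. Construction A of Guo, Zhou and Tian [11] uses one complete database and one that stores $K-1$ coded files. Banawan and Ulukus [14] bound how the download can be split among databases that all hold the whole library. Coded edge caches also appear in [15], but there the central server is trusted.

We ask how far (1) can be lowered when the caches may hold arbitrary functions of the files. We answer this exactly when their total size is at most half of the library and, for $K\ge3$, on a second linear segment beyond that point. For $K\ge3$ we also give a bound with additive gap below $\frac1{2K-2}$, up to a total size of $K-1$ files. From that size on, the optimal cost lies between 1 and 2.

For the achievability, we construct two storage codes for a single database and decentralize them by random linear maps. For the converse, we show that privacy forces a cache to depend on about twice as much of a file as it helps to deliver. This inequality adds over the databases with no loss in $N$. It also shows that the two segments need different placements.

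## 2 System Model

The files $W_1,\dots,W_K$, $K\ge2$, are independent and uniform on $\{0,1\}^L$. The data center DB$_0$ stores $Z_0=W_{1:K}$.

In the caching phase, each database DB$_n$ independently draws a map $\varphi_n:\{0,1\}^{KL}\to\{0,1\}^{\lfloor\mu KL\rfloor}$ from a common distribution $P_L$, where $0<\mu\le1$. It stores $Z_n=\varphi_n(W_{1:K})$. A *decentralized placement* is a sequence $\mathcal P=(P_L)_{L\ge1}$. A *centralized* placement may use any joint distribution of the maps. The realization $\mathcal H=(\varphi_1,\dots,\varphi_N)$ is independent of the files and known to all parties. The converse in [12] likewise treats the realized placement as fixed.

In the retrieval phase, a user who wants $W_\theta$ sends a query $Q_n^{[\theta]}$ to DB$_n$, for $n=0,\dots,N$. The queries and $\mathcal H$ are jointly independent of the files. The answer $A_n^{[\theta]}$ is a function of $(Q_n^{[\theta]},Z_n,\mathcal H)$, and its length is a function of $(Q_n^{[\theta]},\mathcal H)$. For all $\theta$ and $n$ we require reliability and privacy:
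$$H\big(W_\theta\mid Q_{0:N}^{[\theta]},A_{0:N}^{[\theta]},\mathcal H\big)=o(L),\tag{2}$$
$$\big(Q_n^{[\theta]},\mathcal H\big)\sim\big(Q_n^{[1]},\mathcal H\big).\tag{3}$$

Let $D$ be the expected total length of the answers. By (3), it does not depend on $\theta$. Let $D_N(\mathcal P)$ be the infimum of $\limsup_{L\to\infty}D/L$ over retrieval schemes for $\mathcal P$. The optimal normalized download cost, which is the inverse of the capacity, is
$$D_N^*(\mu)=\inf_{\mathcal P}D_N(\mathcal P).$$

## 3 Main Results and Discussions

Throughout, $t=N\mu$ and
$$F(t)=K-(K-1)t+\frac{\max\{2t-1,0\}}{2K-2}.$$

**Theorem 1.**

(a) If $t\le\frac12$, or if $K\ge3$ and $t\le\frac{K+1}{2K}$, then $D_N^*(\mu)=F(t)$.

(b) If $K\ge3$ and $t\le1-\frac1K$, then
$$F(t)\le D_N^*(\mu)\le F(t)+\frac1{2K-2}-\frac1{2^{K-1}}.$$

The lower bounds also hold for centralized placements.

The placement in Theorem 1 may depend on $N$. The next theorem concerns placements chosen before $N$ is known. Write $\Delta_N(\mathcal P)=D_N(\mathcal P)-D_N^*(\mu)$.

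**Theorem 2.**

(a) For each $\mu\le\frac12$, one decentralized placement has $\Delta_N(\mathcal P)=0$ for all $N\le\frac1{2\mu}$.

(b) Let $K\ge3$, and let $M,N$ be positive integers with $M\mu\le\frac12<N\mu\le\frac{K+1}{2K}$. Then every decentralized placement satisfies
$$\frac{\Delta_M(\mathcal P)}M+2\Delta_N(\mathcal P)\ \ge\ \frac{2N\mu-1}{2N(K-1)}>0.$$

Section 4 proves the upper bounds and Section 5 the lower bounds. We begin with the running example of [12].

### 3.1 Motivating Example: $K=3$ and $N=2$

Here (1) equals $\frac{17}{18}\mu^2-\frac52\mu+3$. Theorem 1 gives
$$D_2^*(\mu)=\begin{cases}3-4\mu,&\mu\le\frac14,\\[2pt] \frac{11}4-3\mu,&\frac14\le\mu\le\frac13.\end{cases}$$

#### 3.1.1 Achievability Scheme

Take $\mu=\frac14$, and make each database responsible for one half of every file. Lemma 1 below does this without coordination. Within one half, take two bits $(a_1,a_2)$, $(b_1,b_2)$, $(c_1,c_2)$ from the files $A,B,C$. With $s=a_2+b_2+c_2$, the database stores the three bits
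$$a_1+s,\qquad b_1+s,\qquad c_1+s.$$
The user selects a row of the following table uniformly at random.

| Data center sends | Database sends, for $A$ | for $B$ | for $C$ |
|---|---|---|---|
| $a_2,\ b_2,\ c_2$ | $a_1+s$ | $b_1+s$ | $c_1+s$ |
| $a_1+a_2,\ b_1+b_2,\ c_2$ | $b_1+s$ | $a_1+s$ | $a_1+b_1+c_1+s$ |
| $a_1+a_2,\ b_2,\ c_1+c_2$ | $c_1+s$ | $a_1+b_1+c_1+s$ | $a_1+s$ |
| $a_2,\ b_1+b_2,\ c_1+c_2$ | $a_1+b_1+c_1+s$ | $c_1+s$ | $b_1+s$ |

The last three columns have the same entries, so the scheme is private. The four downloaded bits add up to the first desired bit, and the data center's answer then gives the second. The cost is $4/2=2$.

#### 3.1.2 Converse Proof

Write $D/L=3-4\mu+\eta$. For this example, the inequalities proved in Section 5 read
$$\eta\ge-o(1),\qquad \frac{H(Z_1,Z_2\mid B,C,\mathcal H)}L\ge4\mu-4\eta-o(1).$$
The entropy is at most $H(A)=L$. Hence $\eta\ge\max\{0,\mu-\frac14\}-o(1)$, which gives both segments.

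### 3.2 Further Examples and Numerical Results

The table compares the optimum with (1), with the centralized uncoded cost of [12, Remark 3], and with Construction A of [11]. For the last of these, each database applies the construction to its own part of the files, and the remainder is downloaded in full.

| $(K,N,\mu)$ | Decentralized uncoded | Centralized uncoded | Using [11] | Optimum |
|---|---|---|---|---|
| $(3,2,\frac14)$ | 2.434 | 2.375 | 2.063 | 2 |
| $(3,2,\frac13)$ | 2.272 | 2.167 | 1.75 | 1.75 |
| $(4,5,\frac18)$ | 2.915 | 2.672 | 2.229 | 2.167 |
| $(10,5,\frac1{10})$ | 6.681 | 5.999 | 5.554 | 5.5 |

### 3.3 Remarks

**Remark 1.** Our two codes split the download in the same proportions as two of the corner points in [14], where both databases hold the whole library. Downloading half of every file from one server also appears in the work of Lu and Jafar [16] on coded side information. What is new here is the storage. In each code, the size of the cache is only the size of the library minus the download from the data center.

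**Remark 2.** The first segment of the lower bound combines a storage argument as in [10, Theorem 1] with the simplest traffic bound of [14]. For $N=1$, the second segment can also be deduced from those two papers. For $N\ge2$ that route does not suffice. With $K=3$, two complete databases and a download of $L$ bits from the data center, the cost $5/3$ is attainable, whereas we prove $7/4$ at $\mu=\frac13$. Lemma 4 supplies the missing inequality.

**Remark 3.** In the range of Theorem 1(a), $N$ uncoordinated databases are worth exactly as much as one database with their combined storage. For $t\ge1-\frac1K$, leaving storage unused in Theorem 1 gives $D_N^*(\mu)\le2-2^{1-K}$. By contrast, (1) is always at least $K(1-\mu)^N$.

## 4 Achievability Scheme

### 4.1 From One Database to $N$ Databases

Call $(\sigma,d)$ a *base pair* if for every $\epsilon>0$ there is a constant $C$ with the following property. For each file length $\ell$, there is a private zero-error scheme for the data center and one database, with a fixed caching map, that stores at most $\sigma K\ell+C$ bits and downloads at most $(d+\epsilon)\ell+C$ bits on average.

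Base pairs form a convex set, because we can split the files and run two schemes independently. Also, a scheme over $\mathbb F_q$ with $m$ symbols per file, $\sigma Km$ stored symbols and $dm$ downloaded symbols on average gives the base pair $(\sigma,d)$. To see this, write each file as $\lceil\ell/(m\log_2q)\rceil$ blocks, run the scheme independently on the blocks, and write the stored and transmitted strings in binary.

The next lemma uses random linear coding, in the spirit of [17].

**Lemma 1.** If $(\sigma,d)$ is a base pair and $N\mu\le\sigma$, then $D_N^*(\mu)\le K-(K-d)N\mu/\sigma$.

**Proof.** Let $\ell=\lfloor(L-\sqrt L)\mu/\sigma\rfloor$. Database $n$ draws a uniform binary $\ell\times L$ matrix $G_n$ and applies the base caching map to $G_nW_1,\dots,G_nW_K$. For large $L$ this meets the storage constraint.

The $N\ell$ rows of $G_1,\dots,G_N$ are linearly dependent with probability at most $2^{N\ell-L}\le2^{-\sqrt L}$. In that event the user downloads the whole library from the data center.

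Otherwise, complete these rows to a basis with a matrix $G_0$. The user downloads $G_0W_k$ for every $k$ from the data center. For each $n$, it retrieves $G_nW_\theta$ by an independent run of the base scheme with DB$_0$ and DB$_n$. This recovers $W_\theta$ privately, with expected download at most
$$K(L-N\ell)+N\big((d+\epsilon)\ell+C\big).$$
Let $L\to\infty$ and then $\epsilon\to0$. ∎

### 4.2 The First Corner Point

**Lemma 2.** $\big(\frac12,\frac{K+1}2\big)$ is a base pair.

**Proof.** Let $W_k=(a_k,b_k)\in\mathbb F_2^2$. The database stores
$$z_k=a_k+\sum_{j=1}^Kb_j,\qquad k=1,\dots,K.$$
The user draws a uniform vector $y\in\mathbb F_2^K$ of odd weight and obtains $c$ by flipping coordinate $\theta$, as in [1]. Then $c$ is uniform among the vectors of even weight, so neither vector reveals $\theta$.

The database receives $y$ and returns
$$\sum_ky_kz_k=\sum_k(y_ka_k+b_k).$$
The data center receives $c$ and returns the $K$ bits $c_ka_k+b_k$. All $K+1$ bits add up to $a_\theta$, and $c_\theta a_\theta+b_\theta$ then gives $b_\theta$. ∎

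### 4.3 The Second Corner Point

**Lemma 3.** For $K\ge3$, $\big(\frac{K+1}{2K},\frac{K^2-K+1}{2K-2}\big)$ is a base pair.

**Proof.** Fix a prime $p$ dividing $K-1$. We work over $\mathbb F=\mathbb F_q$, where $q$ is a large power of $p$, and we make all fixed choices over $\mathbb F_p$. Each file has $2K-2$ symbols. We will store $K^2-1$ symbols and download $(K-1)^2+K+O(1/q)$ symbols on average. Letting $q\to\infty$ then proves the lemma.

Let $V_k$ be the space of linear forms on file $k$, and let $V=\bigoplus_kV_k$. Write $z(k)$ for the component of $z\in V$ in $V_k$. To store or download a subspace means to store or download the values of a basis. The user decodes if the downloaded forms span a space containing $V_\theta$.

*Step 1: the cache.* Write $V_k$ as the direct sum of a subspace $B_k^0$ of dimension $K-2$ and the span of $K$ further vectors, $v_k$ and $e_{k,j}$ $(j\ne k)$. Make two choices inside $B_k^0$.

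- For each $\theta\ne k$, choose a basis $\{\beta^k_{\theta,j}:j\notin\{\theta,k\}\}$.
- Choose $K-1$ vectors $\gamma_j^k$ $(j\ne k)$, consisting of $K-3$ independent vectors, the negative of their sum, and zero. They add up to zero, and their differences span a hyperplane of $B_k^0$.

The database stores the span $\mathcal Z$ of the vectors
$$f_{\theta,j}=e_{\theta,j}+\sum_{k\notin\{\theta,j\}}\beta^k_{\theta,j}\quad(\theta\ne j),\qquad g_j=\sum_{k\ne j}(v_k+\gamma_j^k).$$
Put $v=\sum_kv_k$ and $B^0=\bigoplus_kB_k^0$. By the choice of $p$, we have $\sum_jg_j=(K-1)v=0$.

Suppose a combination of the $f_{\theta,j}$, plus $\sum_jc_jg_j$, lies in $B^0+\mathbb Fv$. The coordinates $e_{\theta,j}$ show that no $f_{\theta,j}$ occurs. The coefficient of $v_k$ is $\sum_jc_j-c_k$, so all $c_j$ are equal and the combination is zero. Counting dimensions gives
$$\dim\mathcal Z=K^2-1,\qquad V=\mathcal Z\oplus B^0\oplus\mathbb Fv.\tag{4}$$

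*Step 2: the query spaces.* Let $\mathcal Z_j=\{z\in\mathcal Z:z(j)=0\}$ and $\mathcal Y=\prod_j\mathcal Z_j$. Let $\mathcal X$ be the vector space of tuples
$$x=(m_1,\dots,m_K,r_1,\dots,r_K),\qquad m_j\in\mathcal Z_j,\quad\sum_jm_j=0,\quad r_k\in V_k.$$
Since $f_{\theta,j},g_j\in\mathcal Z_j$, the sum map $\mathcal Y\to\mathcal Z$ is onto. Therefore
$$\dim\mathcal X=\dim\mathcal Y-(K^2-1)+2K(K-1)=\dim\mathcal Y+(K-1)^2.\tag{5}$$
For $x\in\mathcal X$, with $m_{K+1}=m_1$, define
$$B_k=\operatorname{span}\{r_k,\ m_i(k)-m_j(k):i,j\ne k\},\qquad B=\bigoplus_kB_k,\qquad w=\sum_km_{k+1}(k).$$
For fixed $j\ne k$, the $K-2$ differences $m_i(k)-m_j(k)$, $i\notin\{j,k\}$, add up to $-(K-1)m_j(k)=0$. Hence $\dim B_k\le K-2$. Moreover, for every $\theta$,
$$m_\theta\equiv w-w(\theta)\pmod B.\tag{6}$$

Put $\Lambda_\theta=\mathcal Z\cap(B+V_\theta)$. Call $x$ *regular* if both of the following hold.

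- (R1) $\mathcal Z+B+\mathbb Fw=V$.
- (R2) For each $\theta$, the maps $\Lambda_\theta\to B_j$, $z\mapsto z(j)$, are onto for all $j\ne\theta$, and their kernels $\Lambda_\theta\cap\mathcal Z_j$ together span $\Lambda_\theta$.

Under (R1), dimension counting gives $\dim B_k=K-2$ and $V=\mathcal Z\oplus B\oplus\mathbb Fw$. By (6),
$$w(\theta)\notin\mathcal Z+B\quad\text{for every }\theta.\tag{7}$$
Thus $\mathcal Z+B+V_\theta=V$. Since $\dim(B+V_\theta)=K(K-1)$, we get $\dim\Lambda_\theta=K-1$. Also $m_\theta\ne0$, because $m_\theta(k)\equiv w(k)\not\equiv0\pmod{B_k}$ for $k\ne\theta$. If (R2) holds too, its kernels are $K-1$ independent lines.

*Step 3: almost every $x$ is regular.* Define $x^0$ by taking $m_j=g_j$, and $r_k\in B_k^0$ outside the hyperplane of Step 1. Then $B=B^0$ and $w\equiv v\pmod B$, so (4) gives (R1). The vectors $f_{\theta,j}$, $j\ne\theta$, form a basis of $\Lambda_\theta$. For $k\neq\theta$, projection to $V_k$ sends $f_{\theta,k}$ to zero and the others to a basis of $B_k^0$. This gives (R2).

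Regularity is a Zariski-open condition. Indeed, (R1) says that a matrix with entries linear in $x$ has full rank. Where it holds, the linear system defining $\Lambda_\theta$ has constant rank, so Cramer's rule gives a basis of $\Lambda_\theta$ that is rational in $x$ near $x^0$. Surjectivity in (R2) is then a maximal-rank condition. Where that holds, the kernels have rational generators, and their independence is again a maximal-rank condition.

Choose the relevant minors to be nonzero at $x^0$, and multiply their numerators and all denominators. This gives a nonzero polynomial over $\mathbb F_p$, independent of $q$, outside whose zero set every $x$ is regular. A nonzero polynomial of degree $r$ vanishes on at most a fraction $r/q$ of the points [18]. So a fraction $1-O(1/q)$ of $\mathcal X$ is regular.

*Step 4: retrieval.* The user sends a uniform regular $x$ to the data center and downloads $B+\mathbb Fw$, which has dimension $(K-1)^2$. This query is independent of $\theta$.

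The user also forms a provisional query $y\in\mathcal Y$ with independent entries. The entry $y_\theta$ is a uniform nonzero multiple of $m_\theta$. For $j\ne\theta$, the entry $y_j$ is a uniform nonzero vector on the line $\Lambda_\theta\cap\mathcal Z_j$. On receiving $y$, the database returns these $K$ forms.

The downloaded space contains $B\oplus\Lambda_\theta$. This is a hyperplane of $B+V_\theta$, and it lies in $\mathcal Z+B$. By (6), the downloaded space also contains $w(\theta)$. By (7), it therefore contains all of $B+V_\theta$, and the user decodes.

*Step 5: the provisional query is nearly uniform.* Fix $\theta$ and $y$. We count the regular $x$ that can produce $y$. By (R2), $y$ determines $\Lambda_\theta$ and every $B_k$ with $k\ne\theta$. It leaves at most $q-1$ choices for $m_\theta$.

Once $m_\theta$ is chosen, all the $m_j$ are determined. To see this, let $m$ and $m'$ be two candidates, and let $j\ne\theta$. For $k\notin\{j,\theta\}$, both $m_j(k)$ and $m_j'(k)$ are congruent to $m_\theta(k)$ modulo $B_k$. Hence
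$$m_j-m_j'\in\Lambda_\theta\cap\mathcal Z_j=\mathbb Fy_j.$$
These differences add up to zero and lie on independent lines, so they all vanish.

There are at most $q^{K-2}$ choices of $r_k\in B_k$ for each $k\ne\theta$, and at most $q^{2K-2}$ choices of $r_\theta$. So at most $(q-1)q^{K(K-1)}$ regular points can produce $y$, each with probability $(q-1)^{-K}$. By (5) and Step 3, the law $\pi_\theta$ of $y$ satisfies
$$\pi_\theta(y)\le\frac{q^{K(K-1)}(q-1)^{1-K}}{(1-O(1/q))\,|\mathcal Y|\,q^{(K-1)^2}}\le\frac{1+\delta}{|\mathcal Y|},\qquad\delta=O(1/q).$$

*Step 6: exact privacy.* Let $\nu(y)=\min_\theta\pi_\theta(y)$ and $u=(1+\delta)/|\mathcal Y|$. Summing the inequality $\nu(y)\ge u-\sum_\theta(u-\pi_\theta(y))$ over $y$ gives $\sum_y\nu(y)\ge1-K\delta$.

The user sends its provisional query with probability $\nu(y)/\pi_\theta(y)$. Otherwise it asks for the entire cache and decodes by (R1). For every $\theta$, the database now receives each $y$ with probability $\nu(y)$, and the request for everything with the remaining probability. So privacy is exact. The expected extra download is at most $K\delta(K^2-1)=O(1/q)$ symbols. ∎

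### 4.4 Completing the Upper Bounds

Lemmas 1 and 2 give $D_N^*(\mu)\le F(t)$ for $t\le\frac12$. The placement used there depends on neither $N$ nor $\epsilon$. Together with the converse below, this proves Theorem 2(a).

Now let $K\ge3$. The pairs in Lemmas 2 and 3 lie on the graph of $F$, which is affine between them. So $(t,F(t))$ is a base pair for $\frac12\le t\le\frac{K+1}{2K}$. Lemma 1 with $\sigma=t$ gives the rest of the upper bound in Theorem 1(a).

For Theorem 1(b) we use Construction A of [11]. The database stores $W_1+W_k$ for $k=2,\dots,K$. It returns the sum of a uniformly random set of files of even size, and nothing if the set is empty. The data center returns the same sum plus $W_\theta$. This gives the base pair $(1-\frac1K,\,2-2^{1-K})$. Since $F(1-\frac1K)=2-\frac1{2K-2}$, the chord from this pair to that of Lemma 2 exceeds $F$ by at most $\frac1{2K-2}-2^{1-K}$. Lemma 1 finishes the proof.

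## 5 Converse Proof

Until Section 5.3, the maps $\varphi_n$ may have any joint distribution. We hold the query to one server fixed while the request varies, as in [10, Section 4.2]. We also condition on database contents, as in [3], [10].

By (3), the law of $(\mathcal H,Q_0^{[\theta]})$ does not depend on $\theta$. Draw $(\mathcal H,Q_0)$ from this law. Then, for each $\theta$, draw $Q_{1:N}^{[\theta]}$ from its conditional law given $(\mathcal H,Q_0)$. All these draws are independent of the files.

**Every entropy below is conditioned on $\mathcal H$ and on all these queries.** There is a single answer $A_0$ from the data center, and (2) gives
$$H\big(W_\theta\mid A_0,A_{1:N}^{[\theta]}\big)=o(L)\quad\text{for every }\theta.\tag{8}$$

### 5.1 The First Segment

Let $D_c$ be the expected download from DB$_1,\dots,$DB$_N$. Define
$$S=tKL,\qquad h=H(W_{1:K}\mid A_0),\qquad\rho=S-h,\qquad\eta=\frac DL-K+(K-1)t.$$
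The data center sends at least $H(A_0)=KL-h$ bits on average. Hence
$$D_c\le D-KL+h=(t+\eta)L-\rho.\tag{9}$$
By (8),
$$h-o(L)\le H\big(A_{1:N}^{[1:K]}\mid A_0\big)\le\min\{S,\ KD_c\}.\tag{10}$$
The bound $S$ holds because these answers are functions of $Z_{1:N}$. It gives $\rho\ge-o(L)$. The bound $KD_c$, combined with (9), gives $K\eta L\ge(K-1)\rho-o(L)$. Thus $\eta\ge-o(1)$, which is the lower bound for $t\le\frac12$.

### 5.2 The Second Segment

Let $U=\big(A_0,A_{1:N}^{[2:K]},W_{2:K}\big)$, and put
$$T_n=H(Z_n\mid Z_{1:n-1},U),\qquad R_n=H\big(Z_n\mid A_0,A_n^{[1:K]}\big).$$
Here $T_n$ measures the information about $W_1$ that DB$_n$ adds, and $R_n$ measures the part of its cache that these answers leave unused.

**Lemma 4.** For every $n$,
$$H(Z_n\mid Z_{1:n-1},W_{2:K})\ge2T_n-R_n.$$

**Proof.** The files are independent of the queries and the placement. So $H(A_n^{[\theta]}\mid Z_{1:n-1},W_{2:K})$ is the expectation of a fixed function of $(\mathcal H,Q_n^{[\theta]})$. By (3), it does not depend on $\theta$. Therefore
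$$\begin{aligned}
H(Z_n\mid Z_{1:n-1},W_{2:K})
&=H(A_n^{[2]}\mid Z_{1:n-1},W_{2:K})+H(Z_n\mid A_n^{[2]},Z_{1:n-1},W_{2:K})\\
&=H(A_n^{[1]}\mid Z_{1:n-1},W_{2:K})+H(Z_n\mid A_n^{[2]},Z_{1:n-1},W_{2:K})\\
&\ge H(A_n^{[1]}\mid Z_{1:n-1},U)+T_n\\
&=2T_n-H(Z_n\mid A_n^{[1]},Z_{1:n-1},U)\\
&\ge2T_n-R_n.
\end{aligned}$$
The first and fourth lines hold because the answers of DB$_n$ are functions of $Z_n$. The third holds because $U$ includes $A_n^{[2]}$ and $W_{2:K}$. The last holds because $U$ includes $A_0$ and $A_n^{[2:K]}$. ∎

We now sum over $n$. Let $\xi=H(A_{1:N}^{[2:K]}\mid A_0)$, so that $\xi\le(K-1)D_c$. By (8), we have $H(U\mid A_0)\le\xi+o(L)$ and $H(W_{1:K}\mid Z_{1:N},U)=o(L)$. Hence
$$\sum_nT_n=H(Z_{1:N}\mid U)\ge H(W_{1:K}\mid U)-o(L)\ge h-\xi-o(L).$$
By subadditivity and (10),
$$\sum_nR_n=\sum_n\Big[H(Z_n\mid A_0)-H\big(A_n^{[1:K]}\mid A_0\big)\Big]\le S-h+o(L)=\rho+o(L).$$
Set $\Gamma=2(S-\xi)-3\rho$. Lemma 4 and the chain rule give
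$$L\ \ge\ H(Z_{1:N}\mid W_{2:K})\ \ge\ \sum_n(2T_n-R_n)\ \ge\ \Gamma-o(L).\tag{11}$$
On the other hand, $\xi\le(K-1)D_c$ and (9) give
$$\Gamma\ge\big(2t-2(K-1)\eta\big)L+(2K-5)\rho.\tag{12}$$
For $K\ge3$, the last term is at least $-o(L)$. Combining (11) and (12), we obtain
$$\eta\ge\frac{2t-1}{2K-2}-o(1).$$
This completes the proof of Theorem 1.

### 5.3 Proof of Theorem 2(b)

Fix a decentralized placement. The quantity
$$\omega=H(Z_n\mid W_{2:K})/L$$
depends only on $P_L$. It is the same for every database, however many the user contacts. We bound it from below using $M$ databases and from above using $N$.

Take any $\delta_M>\Delta_M(\mathcal P)$ and $\delta_N>\Delta_N(\mathcal P)$. By Theorem 1, there are retrieval schemes whose normalized costs are at most $F(M\mu)+\delta_M$ and $F(N\mu)+\delta_N$ for all large $L$.

With $M$ databases we have $\eta\le\delta_M$ and $H(Z_{1:M}\mid W_{2:K})\le M\omega L$. So (11) and (12) give
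$$\omega\ge2\mu-\frac{2(K-1)\delta_M}M-o(1).\tag{13}$$

With $N$ databases we have $\eta\le\frac{2t-1}{2K-2}+\delta_N$. Put $\lambda=2(K-1)\delta_N$. Then (11) and (12) give
$$\Gamma\ge(1-\lambda)L-o(L),\qquad\rho\le\lambda L+o(L).\tag{14}$$
By subadditivity, some database has $H(A_n^{[2:K]}\mid A_0)\ge\xi/N$. Relabel it as DB$_1$. Then
$$T_1\le H\big(Z_1\mid A_0,A_1^{[2:K]}\big)\le\frac{S-\xi}N=\frac{\Gamma+3\rho}{2N}.$$
Now apply Lemma 4 only for $n\ge2$, and use (11) and $R_1\ge0$:
$$\begin{aligned}
L&\ge\omega L+\sum_{n\ge2}(2T_n-R_n)\\
&\ge\omega L+\Gamma-2T_1-o(L)\\
&\ge\omega L+\Big(1-\frac1N\Big)\Gamma-\frac{3\rho}N-o(L).
\end{aligned}$$
Since $N>M\ge1$, substituting (14) yields
$$\omega\le\frac1N+\Big(1+\frac2N\Big)\lambda+o(1)\le\frac1N+4(K-1)\delta_N+o(1).\tag{15}$$
Comparing (13) and (15) as $L\to\infty$ gives
$$\frac{\delta_M}M+2\delta_N\ge\frac{2N\mu-1}{2N(K-1)}.$$
Let $\delta_M\downarrow\Delta_M(\mathcal P)$ and $\delta_N\downarrow\Delta_N(\mathcal P)$. ∎

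## 6 Conclusion

We determined how much the cost in [12] falls when the caches may be coded arbitrarily, for public placement and single-round retrieval. The answer is exact for $N\mu\le\frac12$ and, when $K\ge3$, for $N\mu\le\frac{K+1}{2K}$. In this range the databases lose nothing by acting independently. They do lose by not knowing $N$, if $N\mu$ may fall on either of the two segments. For $K\ge4$ and $\frac{K+1}{2K}<N\mu\le1-\frac1K$, our bounds differ by less than $\frac1{2K-2}$ but do not meet. We have not determined the general optimum there or for larger caches.
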